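\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,mathtools,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\defn}{\coloneqq}
\newcommand{\ind}{\mathds{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\cp}{\mathsf{cap}}
\newcommand{\md}{\mathsf{mid}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\diff}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

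\title{A Short Proof of Acceleration for Diffusion Models\\ under Minimal Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Cai (2024) showed that a stochastic diffusion sampler with a clipped midpoint
correction reaches accuracy $\veps$ in $\wt O(d^{5/4}/\sqrt{\veps})$ iterations, up to a
burn-in cost, given only $L^2$-accurate scores and a second-moment bound on the data.
We give a short, self-contained proof of their theorem. It covers the same sampler under the
same assumptions, holds in KL divergence, and has slightly smaller logarithmic factors.
Two observations replace the typical sets and density-ratio expansions of the original
argument. First, moving a Gaussian-smoothed sample a short distance along its exact score
multiplies its density by at most a constant, at every point of $\bR^d$. Second, clipping
makes the relevant loss bounded, so a crude $\chi^2$ estimate carries the score error to the
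points that the sampler queries.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A score-based generative model corrupts data with Gaussian noise, learns the score functions
of the corrupted distributions, and uses them to undo the corruption one step at a time
\citep{ho2020,song2021}. Every step calls a neural network, so the cost of sampling is
governed by the number of steps. This number can be bounded under very weak hypotheses, namely
that the scores are learned accurately in $L^2$ and that the data satisfy a moment bound
\citep{chenleelu2023}. For the standard stochastic sampler in dimension $d$, total variation
error $\veps$ from a slightly smoothed target was obtained in $\wt O(d/\veps^2)$ iterations
by \citet{benton2024} and in $\wt O(d/\veps)$ iterations by \citet{liyan2025}.

\citet{licai2024} proved that these hypotheses also permit second-order convergence. Their
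sampler evaluates the score at a randomly perturbed midpoint and adds a clipped correction to
the usual update. Its discretization error after $T$ iterations is $\wt O(d^{5/2}/T^2)$.

The difficulty in proving this lies in the midpoint. The score estimates are assumed accurate
only under the marginals of the forward process, and the natural moment bounds for the true
score hold under those same marginals. The midpoint has a different law, which moreover depends
on a score estimate with no regularity. Existing work deals with this in one of two ways.
\begin{itemize}
\item \emph{Localization.} \citet{licai2024} restrict attention to points where the density is
not too small and several density ratios are bounded. They propagate the density bound along
the probability flow, compare posterior distributions at nearby points, and bound the
probability of each exceptional event. Table~\ref{tab:comparison} lists the main ingredients.
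\item \emph{Changing the sampler.} \citet{jainyin2026} replace the midpoint by two antithetic
queries that follow the forward marginals exactly. They obtain $\wt O(d/\sqrt\veps)$ iterations
through a bias and variation analysis involving four spatial derivatives of the score.
\citet{chen2026} reach polylogarithmic dependence on $1/\veps$ by simulating rejection
sampling. These rates are better, but they concern other algorithms and give no bound for the
midpoint sampler.
\end{itemize}
To our knowledge, the original proof is still the only one for this sampler. We therefore ask:
\begin{center}
\emph{Can the midpoint sampler be analyzed directly, without localization?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.21\textwidth}|p{0.38\textwidth}|p{0.31\textwidth}|}
\hline
Ingredient & \citet{licai2024} & This paper\\
\hline
Regularity of the score & Explicit time derivatives; pointwise Jacobian comparisons on a typical set
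 & One moment bound (Lemma~\ref{lem:moments})\\
\hline
Law of the midpoint & Second-order total variation estimate; four density-ratio sets
 & One global inequality (Lemma~\ref{lem:measure})\\
\hline
Imported estimates & From \citet{liyan2025} and \citet{lisharp2024} & None\\
\hline
Number of lemmas & Eleven & Four\\
\hline
Discretization error & $d^{5/2}T^{-2}\log^5T$ & $d^{5/2}T^{-2}\log^4T$\\
\hline
\end{tabular}
\caption{Two proofs for the same sampler under the same assumptions.}
\label{tab:comparison}
\end{table}

\subsection{Contributions}

We prove Theorem~1 of \citet{licai2024} in full, using only calculus and textbook inequalities.
We keep their comparison process, an exact probability flow step followed by Gaussian noise,
and their idea that the midpoint noise can absorb the score error. The remaining analysis is
replaced by the following two observations.

\paragraph*{A score step cannot concentrate mass.}
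Let $p$ be the convolution of any distribution with $\cN(0,vI_d)$. Then
$\nabla^2\log p\succeq-I_d/v$. For $0\le a<v$, it follows that the map
$x\mapsto x+a\nabla\log p(x)$ never lowers $p$ and has Jacobian determinant at least
$(1-a/v)^d$. The image of $p$ under this map is therefore at most $(1-a/v)^{-d}p$ everywhere.
No upper bound on the Hessian is used, so no points have to be excluded.

\paragraph*{Clipping makes a crude change of measure sufficient.}
After clipping at radius $R$, only errors capped at $R$ matter. A change of measure then costs
a constant factor plus $R^2$ times a $\chi^2$ divergence. The divergences that arise are
automatically quadratic in the step size or in the score error. In particular, we never have
to show that the law of the midpoint approximates the next forward marginal to second order.

\subsection{Other related work}

\paragraph*{Convergence theory and acceleration.}
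\citet{chen2023sampling} gave polynomial guarantees from $L^2$-accurate scores without
functional inequalities. \citet{jainzhang2025} used a flow step followed by noising to obtain
a first-order KL guarantee with $\wt O(d/\veps)$ iterations. Other accelerated schemes include
the stochastic Runge--Kutta method of \citet{wu2024} and the deterministic solvers of
\citet{liacc2024} and \citet{lifaster2025}. The deterministic guarantees also require accurate
score Jacobians.

\paragraph*{Sources of the techniques.}
\citet{chenleelu2023} bound the Hessian of a smoothed log-density by posterior moments of the
noise, and then move the bound to nearby points by a change of measure.
Lemma~\ref{lem:moments} and its use in Lemma~\ref{lem:query} apply their method to higher
derivatives. The Hessian lower bound is classical; \citet{eldanlee2018} use it to show that a
perturbation in a gradient direction raises a density. A change of variables along a score
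step also appears in \citet{liyan2025} and \citet{lisharp2024}. Transferring a bounded
nonnegative loss at the price of a constant factor and a squared distance between measures is
a standard device; see \citet{foster2021} for the Hellinger version. Our contribution is to
combine these tools so that localization becomes unnecessary.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and for the operator norm of a linear or
multilinear map, and $a\wedge b\defn\min\{a,b\}$. For a random element $\xi$ and a function
$f$, put $\|\xi\|_q\defn(\bE|\xi|^q)^{1/q}$ and $\|f\|_{L^q(p)}\defn(\int|f|^qp)^{1/q}$.
The law of $X$, or its density, is $p_X$. Total variation distance and KL divergence are
denoted by $\TV$ and $\KL$, and
$\chi^2(P\,\|\,Q)\defn\int(\frac{\mathrm dP}{\mathrm dQ}-1)^2\diff Q$.
Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend
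on any parameter of the sampler. The symbol $\wt O(\cdot)$ also hides logarithms.

\subsection{Organization}

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:result} states the sampler and
the theorem. Section~\ref{sec:analysis} derives the theorem from four lemmas, and
Section~\ref{sec:discussion} comments on what remains open. The lemmas are proved in
Appendix~\ref{app:lemmas}. Appendix~\ref{app:small} covers bounded values of $T$.

\section{Problem formulation}
\label{sec:problem}

\subsection{Preliminaries}

\paragraph*{Forward process.}
Let $X_0\in\bR^d$ be drawn from the data distribution. Given learning rates
$\alpha_1,\dots,\alpha_T\in(0,1)$ and independent standard Gaussian vectors $W_1,\dots,W_T$, set
\[
X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{1-\alpha_t}\,W_t,
\qquad \ol\alpha_t\defn\alpha_1\cdots\alpha_t .
\]
Conditionally on $X_0$, the vector $X_t$ has law
$\cN\big(\sqrt{\ol\alpha_t}X_0,(1-\ol\alpha_t)I_d\big)$.

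\paragraph*{Reverse process.}
A sampler starts from Gaussian noise and produces $Y_T,\dots,Y_1$, with the aim that $Y_t$ be
close in law to $X_t$. It has access to measurable estimates $s_t:\bR^d\to\bR^d$ of the scores
$s_t^\star\defn\nabla\log p_{X_t}$. Since the data need not have a density, the output $Y_1$ is
compared with $X_1$.

\subsection{Assumptions}

Both assumptions are those of \citet{licai2024}.

\begin{assumption}[Score estimation]\label{as:score}
The errors $\veps_t\defn\|s_t(X_t)-s_t^\star(X_t)\|_2$ are finite. We write
$\veps_\score^2\defn\frac1T\sum_{t=1}^T\veps_t^2$.
\end{assumption}

\begin{assumption}[Target distribution]\label{as:moment}
There is a constant $C_R>0$, of any size, such that $\bE|X_0|^2<T^{C_R}$.
\end{assumption}

\section{Main results}
\label{sec:result}

\subsection{Accelerated sampler}

We recall the schedule and the update rule of \citet{licai2024}, neither of which is modified.

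\paragraph*{Learning rate schedule.}
For constants $C_0\ge C_R+4$ and $C_1\ge1$, let
\begin{equation}\label{eq:schedule}
\kappa\defn\frac{C_1\log T}{T},\qquad
\ol\alpha_T=T^{-C_0},\qquad
\ol\alpha_{t-1}=\ol\alpha_t+\kappa\,\ol\alpha_t(1-\ol\alpha_t),\quad t=T,\dots,2 .
\end{equation}
This includes the original choice, in which $C_0$ and $C_1/C_0$ are sufficiently large.

\paragraph*{Sampling procedure.}
Let $Y_T$ and $(Z_t^\md,Z_t)_{t=2}^T$ be independent standard Gaussian vectors. For
$t=T,\dots,2$, compute
\begin{subequations}\label{eq:sampler}
\begin{align}
Y_t^\md&=\frac1{\sqrt{\alpha_t}}\Big(Y_t+\frac{1-\alpha_t}{2\alpha_t}s_t(Y_t)\Big)+(1-\alpha_t)Z_t^\md,\\
D_t&=\alpha_t^{3/2}s_{t-1}(Y_t^\md)-s_t\big(Y_t+(1-\alpha_t)Z_t^\md\big),\\
Y_{t-1}&=\frac1{\sqrt{\alpha_t}}\Big(Y_t+(1-\alpha_t)\big(s_t(Y_t)+\clip_t\{D_t\}\big)+\sigma_tZ_t\Big),
\end{align}
\end{subequations}
where
\[
\sigma_t^2\defn\alpha_t-\frac1{3-2\alpha_t},\qquad
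\clip_t\{x\}\defn x\,\ind\bigg\{|x|\le C_\clip(1-\alpha_t)\Big(\frac{d\log T}{1-\ol\alpha_t}\Big)^{3/2}\bigg\}.
\]
As in the original proof, $C_\clip\ge2$ is a sufficiently large absolute constant. We allow
every $T\ge2$ for which these formulas define a sampler, meaning that $\alpha_t\in(0,1)$ and
$\sigma_t^2>0$. This is automatic when $\kappa\le1/4$.

\subsection{Convergence guarantee}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:score} and~\ref{as:moment}, the sampler \eqref{eq:sampler} with the
schedule \eqref{eq:schedule} obeys
\begin{equation}\label{eq:main}
\TV(p_{X_1},p_{Y_1})\le\sqrt{\KL(p_{X_1}\,\|\,p_{Y_1})}
\le C\bigg(\frac{d^{5/2}\log^4T}{T^2}
+\Big(1+\frac{d^{3/2}\log^{5/2}T}{T}\Big)\veps_\score\sqrt{\log T}\bigg),
\end{equation}
where $C$ depends only on the constants $C_0$, $C_1$ and $C_\clip$.
\end{theorem}

Two comments place this statement in context.
\begin{enumerate}
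\item \emph{Relation to the original theorem.} Theorem~1 of \citet{licai2024} is
\eqref{eq:main} with $\log^5T$ in place of $\log^4T$ and $\log^3T$ in place of $\log^{5/2}T$.
It is therefore a consequence of Theorem~\ref{thm:main}. No relation among $d$, $T$ and
$\veps_\score$ is assumed.
\item \emph{Iteration complexity.} For $\veps\ge\veps_\score\sqrt{\log T}$, error $O(\veps)$ is
reached after $\wt O(d^{5/4}/\sqrt\veps+d^{3/2})$ iterations, the same count as in the original
paper.
\end{enumerate}

\section{Analysis}
\label{sec:analysis}

We expand an exact reverse step and the sampler's step around their common starting point, and
check that the expansions agree. In this section and in Appendix~\ref{app:lemmas} we assume
$\kappa\le1/4$. This omits a finite set of values of $T$ that does not depend on $d$; these are
treated in Appendix~\ref{app:small}. Until Step~3, the index $t\in\{2,\dots,T\}$ is fixed.

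\subsection{Preliminaries}

\paragraph*{Properties of the learning rates.}
Abbreviate
\[
\alpha\defn\alpha_t,\qquad \beta\defn1-\alpha_t,\qquad v\defn1-\ol\alpha_t,\qquad
\Lambda\defn\sqrt{d/v}\ge\sqrt d,\qquad R\defn C_\clip\,\beta\Lambda^3\log^{3/2}T .
\]
Thus $R$ is the clipping radius. Dividing the recursion in \eqref{eq:schedule} by
$\ol\alpha_{t-1}$ gives $\beta=\kappa\alpha v$, and hence
\begin{equation}\label{eq:scales}
\beta\le\kappa v\le\frac14,\qquad
\beta\Lambda^2\le\kappa d,\qquad
\beta^2\Lambda^5\le R\kappa d,\qquad
\sigma_t^2=\beta\,\frac{1-2\beta}{1+2\beta}\ge\frac\beta3 .
\end{equation}

\paragraph*{Heat flow coordinates.}
Put $U\defn\sqrt{\ol\alpha_t}X_0$, and let $W\sim\cN(0,I_d)$ be independent of $U$. For $u>0$,
let $p_u$ be the density of $U+\sqrt uW$ and let $S_u\defn\nabla\log p_u$. Then
\[
X\defn X_t\sim p_v\qquad\text{and}\qquad\sqrt\alpha\,X_{t-1}\sim p_{v-\beta}.
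\]
The rescaled estimate $\hat s(y)\defn\alpha^{-1/2}s_{t-1}(y/\sqrt\alpha)$ approximates
$S_{v-\beta}$, and Assumption~\ref{as:score} reads
\begin{equation}\label{eq:errors}
\|s_t-S_v\|_{L^2(p_v)}=\veps_t,\qquad
\|\hat s-S_{v-\beta}\|_{L^2(p_{v-\beta})}=\veps_{t-1}/\sqrt\alpha .
\end{equation}
Write $\bE_x$ and $\mathsf{Cov}_x$ for the mean and covariance given $U+\sqrt uW=x$.
Differentiating $p_u$ gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
S_u(x)=\frac{\bE_x[U-x]}{u},\qquad
\nabla S_u(x)=-\frac{I_d}{u}+\frac{\mathsf{Cov}_x(U)}{u^2}\succeq-\frac{I_d}{u}.
\end{equation}

\paragraph*{Moments of the score.}
The next lemma, proved in Appendix~\ref{app:moments}, supplies every moment estimate for the
score that we need.

\begin{lemma}\label{lem:moments}
Let $i,j\ge0$ be integers with $k\defn2i+j+1\le5$. For all $u>0$ and $q\ge1$,
\[
\|\partial_u^i\nabla^jS_u\|_{L^q(p_u)}\lesssim(qd/u)^{k/2}.
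\]
\end{lemma}

All expansions are centered at $(v,X)$ and are written in terms of
\[
S\defn S_v(X),\qquad J\defn\nabla S_v(X),\qquad H\defn\partial_uS_u(X)\big|_{u=v},\qquad
\eta\defn s_t(X)-S .
\]
For fixed $q$, the $L^q$ norms of $S$, $J$ and $H$ are $O(\Lambda)$, $O(\Lambda^2)$ and
$O(\Lambda^3)$ respectively, and $\|\eta\|_2=\veps_t$. Finally, $Z$ and $Z'$ denote independent
standard Gaussian vectors that are independent of the forward process.

\subsection{Step 1: constructing an exact reverse step}

Following \citet{licai2024}, we run the probability flow past the desired noise level and then
add noise to return to it. The proof of the next lemma is in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
Let $A\defn\frac12JS-H-2S$. There is a smooth map $\Phi:\bR^d\to\bR^d$ such that
$\Phi(X)+\sigma_tZ'\sim p_{v-\beta}$ and
\[
\|\Phi(X)-X-\beta S-\beta^2A\|_2\lesssim\beta^3\Lambda^5 .
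\]
\end{lemma}

\paragraph*{Error decomposition.}
When $(Y_t,Z_t^\md)$ is replaced by $(X,Z)$, the vector $D_t$ in \eqref{eq:sampler} becomes
\begin{equation}\label{eq:D}
D\defn\alpha^2\,\hat s\Big(X+\frac{\beta}{2\alpha}s_t(X)+\sqrt\alpha\,\beta Z\Big)-s_t(X+\beta Z).
\end{equation}
Compare the triples $(X,Z,\Phi(X)+\sigma_tZ')$ and $(Y_t,Z_t^\md,\sqrt\alpha\,Y_{t-1})$. In
each, the second entry is standard Gaussian and independent of the first. Given the first two
entries, the third is Gaussian with covariance $\sigma_t^2I_d$. Data processing and the chain
rule for KL divergence therefore give
\begin{equation}\label{eq:recursion}
\KL(p_{X_{t-1}}\,\|\,p_{Y_{t-1}})\le\KL(p_{X_t}\,\|\,p_{Y_t})+\Delta_t,
\end{equation}
where, by Lemma~\ref{lem:flow} and \eqref{eq:scales},
\begin{align}
\Delta_t&\defn\frac1{2\sigma_t^2}\big\|\Phi(X)-X-\beta s_t(X)-\beta\,\clip_t\{D\}\big\|_2^2\notag\\
&\lesssim\beta\Big((R\kappa d)^2+\veps_t^2+\|\clip_t\{D\}-\beta A\|_2^2\Big).\label{eq:Delta}
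\end{align}

\subsection{Step 2: controlling the clipped correction}

\paragraph*{Step 2.1: passing to a capped error.}
For a random vector $\xi$, define
\[
\|\xi\|_\cp\defn\big\|\,|\xi|\wedge R\,\big\|_2 .
\]
This quantity satisfies the triangle inequality, is monotone in $|\xi|$, and is at most
$\|\xi\|_2\wedge R$. For all $y,w\in\bR^d$,
\begin{equation}\label{eq:clip}
|\clip_t\{y\}-w|\le2\big(|y-w|\wedge R\big)+3|w|\,\ind\{|w|>R/2\}.
\end{equation}
Indeed, if $|w|>R/2$, the left side is at most $R+|w|\le3|w|$. If $|w|\le R/2$, it is at most
$2R$. In that case it is also at most $|y-w|$, because $|y|>R$ forces $|w|\le|y-w|$.

Take $q\defn3\log T\ge2$. Lemma~\ref{lem:moments} and H\"older's inequality give
$\|A\|_q\lesssim q^{3/2}\Lambda^3$. Hence $\|\beta A\|_q\le R/(2e)$ once $C_\clip$ exceeds a
universal constant, and then
\[
\bE\big[|\beta A|^2\,\ind\{|\beta A|>R/2\}\big]
\le R^2\,\bE\big[(2|\beta A|/R)^q\big]\le R^2T^{-3}\lesssim(R\kappa d)^2 .
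\]
Applying \eqref{eq:clip} with $y=D$ and $w=\beta A$, we obtain
\begin{equation}\label{eq:to-cap}
\|\clip_t\{D\}-\beta A\|_2\lesssim\|D-\beta A\|_\cp+R\kappa d .
\end{equation}

\paragraph*{Step 2.2: linearizing a score query.}
The following change of measure takes the place of all typical sets. It is proved in
Appendix~\ref{app:measure}.

\begin{lemma}\label{lem:measure}
Suppose that $\kappa d\le1/4$. For all $a,b,c\in[0,\beta]$ and all measurable $f\ge0$,
\[
\bE f(X+aS+bZ)\lesssim\|f\|_{L^1(p_{v-c})}+\kappa d\,\|f\|_{L^2(p_{v-c})} .
\]
\end{lemma}

It implies that, in capped error, an estimated score queried near $(v,X)$ can be replaced by
the linear Taylor polynomial of the true score. The proof is in Appendix~\ref{app:query}.

\begin{lemma}\label{lem:query}
Let $0<b\le\beta$, $a\in[0,b]$ and $c\in[0,\beta]$, and put $y\defn a\,s_t(X)+bZ$. For every
measurable $g:\bR^d\to\bR^d$,
\[
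\big\|g(X+y)-(S-cH+Jy)\big\|_\cp
\lesssim\|g-S_{v-c}\|_{L^2(p_{v-c})}+R(\kappa d+\veps_t).
\]
\end{lemma}

\paragraph*{Step 2.3: matching the two expansions.}
Apply Lemma~\ref{lem:query} to the two queries in \eqref{eq:D}, that is, with
\[
(g,a,b,c)=\Big(\hat s,\ \frac\beta{2\alpha},\ \sqrt\alpha\,\beta,\ \beta\Big)
\qquad\text{and}\qquad
(g,a,b,c)=(s_t,\,0,\,\beta,\,0).
\]
The first choice has $a\le b$ because $\alpha\ge3/4$. Denote the two residuals
$g(X+y)-(S-cH+Jy)$ by $\rho_1$ and $\rho_2$. By \eqref{eq:errors},
\[
\|\rho_1\|_\cp+\|\rho_2\|_\cp\lesssim\veps_{t-1}+\veps_t+R(\kappa d+\veps_t).
\]
By the definition of the residuals,
\[
D=\alpha^2\Big(S-\beta H+\frac{\beta}{2\alpha}J(S+\eta)+\sqrt\alpha\,\beta JZ+\rho_1\Big)
-\big(S+\beta JZ+\rho_2\big).
\]
Subtracting $\beta A$ and using $\alpha^2=1-2\beta+\beta^2$ gives
\[
D-\beta A=\Big[\beta^2S+(1-\alpha^2)\beta H-\frac{\beta^2}2JS-(1-\alpha^{5/2})\beta JZ\Big]
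+\frac\alpha2\,\beta J\eta+\alpha^2\rho_1-\rho_2 .
\]
Each coefficient in the bracket is $O(\beta^2)$. By Lemma~\ref{lem:moments} and
\eqref{eq:scales}, the bracket has $L^2$ norm $O(\beta^2\Lambda^3)=O(R\kappa d)$.
For the term with $J\eta$, considering the cases $\beta|J|\le1$ and $\beta|J|>1$ shows that
\[
|\beta J\eta|\wedge R\le|\eta|+R\beta|J|,
\qquad\text{so}\qquad
\|\beta J\eta\|_\cp\lesssim\veps_t+R\kappa d .
\]
Altogether, $\|D-\beta A\|_\cp\lesssim\veps_{t-1}+\veps_t+R(\kappa d+\veps_t)$. Combined with
\eqref{eq:to-cap} and \eqref{eq:Delta}, this yields
\begin{equation}\label{eq:one-step}
\Delta_t\lesssim\beta(\veps_{t-1}^2+\veps_t^2)+\beta R^2(\kappa^2d^2+\veps_t^2).
\end{equation}

\subsection{Step 3: putting the pieces together}

In this step, constants may depend on $C_1$ and $C_\clip$. By convexity of KL divergence and
$\ol\alpha_T\le T^{-C_R-4}$, the initialization error satisfies
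\begin{equation}\label{eq:init}
\KL(p_{X_T}\,\|\,p_{Y_T})
\le\frac12\Big(\ol\alpha_T\bE|X_0|^2-d\ol\alpha_T-d\log(1-\ol\alpha_T)\Big)
\le\frac{\ol\alpha_T}2\big(\bE|X_0|^2+d\big)\le\frac d{T^4}.
\end{equation}
By \eqref{eq:scales}, for every $t$ we have $\beta\le\kappa$ and
$\beta R^2=C_\clip^2(\beta\Lambda^2\log T)^3\lesssim(\kappa d\log T)^3$. Summing
\eqref{eq:recursion} over $t$ and using \eqref{eq:one-step}, we find
\begin{align*}
\KL(p_{X_1}\,\|\,p_{Y_1})
&\lesssim\frac d{T^4}+\kappa T\veps_\score^2+T(\kappa d\log T)^3\big(\kappa^2d^2+\veps_\score^2\big)\\
&\lesssim\frac{d^5\log^8T}{T^4}+\Big(\log T+\frac{d^3\log^6T}{T^2}\Big)\veps_\score^2 .
\end{align*}
Taking square roots and applying Pinsker's inequality proves Theorem~\ref{thm:main}.\qed

\section{Discussion}
\label{sec:discussion}

The guarantee of \citet{licai2024} follows from Taylor's formula, one moment bound, and a
change of measure that holds on all of $\bR^d$. Our argument does not improve its polynomial
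dependence on $d$, and two questions remain. The first is whether this sampler attains the
$\wt O(d/\sqrt\veps)$ complexity that \citet{jainyin2026} prove for theirs.
Lemma~\ref{lem:moments} uses neither cancellation nor averaging over noise levels, so it is a
natural place to look for a gain. The second is whether the $\wt O(d^{3/2})$ burn-in cost is
necessary. In our proof it arises only from the term $R^2\veps_t^2$ in
\eqref{eq:remove-error} below.

\begin{thebibliography}{99}

\bibitem[Benton et~al.(2024)]{benton2024}
Benton, J., De~Bortoli, V., Doucet, A., and Deligiannidis, G. (2024).
Nearly $d$-linear convergence bounds for diffusion models via stochastic localization.
In \emph{International Conference on Learning Representations}.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026).
High-accuracy sampling for diffusion models and log-concave distributions.
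arXiv:2602.01338.

\bibitem[Chen et~al.(2023a)]{chenleelu2023}
Chen, H., Lee, H., and Lu, J. (2023a).
Improved analysis of score-based generative modeling: User-friendly bounds under minimal
smoothness assumptions.
In \emph{International Conference on Machine Learning}. arXiv:2211.01916.

\bibitem[Chen et~al.(2023b)]{chen2023sampling}
Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A.~R. (2023b).
Sampling is as easy as learning the score: Theory for diffusion models with minimal data
assumptions.
In \emph{International Conference on Learning Representations}.

\bibitem[Eldan and Lee(2018)]{eldanlee2018}
Eldan, R. and Lee, J.~R. (2018).
Regularization under diffusion and anticoncentration of the information content.
\emph{Duke Mathematical Journal}, 167(5):969--993.

\bibitem[Foster et~al.(2021)]{foster2021}
Foster, D.~J., Kakade, S.~M., Qian, J., and Rakhlin, A. (2021).
The statistical complexity of interactive decision making.
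arXiv:2112.13487.

\bibitem[Ho et~al.(2020)]{ho2020}
Ho, J., Jain, A., and Abbeel, P. (2020).
Denoising diffusion probabilistic models.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Jain and Yin(2026)]{jainyin2026}
Jain, N. and Yin, Z. (2026).
Second order diffusion sampling with linear dimension dependence under minimal assumptions.
arXiv:2612.41754.

\bibitem[Jain and Zhang(2025)]{jainzhang2025}
Jain, N. and Zhang, T. (2025).
A sharp KL-convergence analysis for diffusion models under minimal assumptions.
arXiv:2508.16306.

\bibitem[Li and Cai(2024)]{licai2024}
Li, G. and Cai, C. (2024).
Provable acceleration for diffusion models under minimal assumptions.
arXiv:2410.23285, revised February 2025.

\bibitem[Li et~al.(2024a)]{liacc2024}
Li, G., Huang, Y., Efimov, T., Wei, Y., Chi, Y., and Chen, Y. (2024a).
Accelerating convergence of score-based diffusion models, provably.
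arXiv:2403.03852.

\bibitem[Li et~al.(2024b)]{lisharp2024}
Li, G., Wei, Y., Chi, Y., and Chen, Y. (2024b).
A sharp convergence theory for the probability flow ODEs of diffusion models.
arXiv:2408.02320.

\bibitem[Li and Yan(2025)]{liyan2025}
Li, G. and Yan, Y. (2025).
$O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions.
\emph{Journal of Machine Learning Research}, 26(292):1--55.

\bibitem[Li et~al.(2025)]{lifaster2025}
Li, G., Zhou, Y., Wei, Y., and Chen, Y. (2025).
Faster diffusion models via higher-order approximation.
arXiv:2506.24042.

\bibitem[Song et~al.(2021)]{song2021}
Song, Y., Sohl-Dickstein, J., Kingma, D.~P., Kumar, A., Ermon, S., and Poole, B. (2021).
Score-based generative modeling through stochastic differential equations.
In \emph{International Conference on Learning Representations}.

\bibitem[Wu et~al.(2024)]{wu2024}
Wu, Y., Chen, Y., and Wei, Y. (2024).
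Stochastic Runge--Kutta methods: Provable acceleration of diffusion models.
arXiv:2410.04760.

\end{thebibliography}

\appendix

\section{Proof of lemmas for Theorem~\ref{thm:main}}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}

Give weight $2$ to $\partial_u$ and weight $1$ to a spatial derivative along a fixed unit
vector, and add weights under composition. Let $\cD$ be any such derivative of weight
$k\in\{1,\dots,5\}$. The density $\phi_u$ of $\cN(0,uI_d)$ satisfies
\[
\log\phi_u(z)=-\frac d2\log(2\pi u)-\frac{|z|^2}{2u}.
\]
Put $m\defn\sqrt{d/u}+|z|/u$. Since $1/u\le d/u\le m^2$ and $|z|/u\le m$, differentiating this
formula gives $|\cD\log\phi_u|\lesssim m^k$. The chain rule for the exponential then gives
$|\cD\phi_u|\lesssim m^k\phi_u$. The right side is bounded in $z$, locally uniformly in $u$, so
we may differentiate $p_u(x)=\bE\phi_u(x-U)$ under the expectation. By Bayes' rule,
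\[
\frac{|\cD p_u(x)|}{p_u(x)}\lesssim\bE_x[M^k],
\qquad\text{where}\quad M\defn\frac{\sqrt d+|W|}{\sqrt u}.
\]
By the chain rule for the logarithm, $\cD\log p_u$ is a fixed linear combination of products
$\prod_l(\cD_lp_u/p_u)$, in which the weights $k_l$ of the $\cD_l$ add up to $k$. Jensen's
inequality gives $\bE_x[M^{k_l}]\le(\bE_x[M^k])^{k_l/k}$, so
$|\cD\log p_u(x)|\lesssim\bE_x[M^k]$. This holds uniformly over the unit vectors, and therefore
\[
|\partial_u^i\nabla^jS_u(x)|\lesssim\bE_x[M^k]\qquad\text{for }k=2i+j+1 .
\]
By Jensen's inequality again, the $L^q(p_u)$ norm of the right side is at most $\|M\|_{kq}^k$.
The lemma follows from the Gaussian moment bound $\|W\|_r\lesssim\sqrt{rd}$ for $r\ge1$.\qed

\subsection{Proof of Lemma~\ref{lem:flow}}
\label{app:flow}

Let $h\defn\beta+\sigma_t^2=2\beta/(1+2\beta)\le v/2$, and consider the probability flow
\[
x_r'=\tfrac12S_{v-r}(x_r),\qquad x_0=X,\qquad 0\le r\le h .
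\]
Conditioning on $U+\sqrt uW=x$ reweights the law of $U$ by a decreasing function of $|U-x|$,
which cannot increase the mean of $|U-x|$. Hence \eqref{eq:tweedie} gives
$|S_u(x)|\le(|x|+\bE|U|)/u$. The vector field is thus smooth with linear growth, and it
generates diffeomorphisms of $\bR^d$. The heat equation can be written as
$\partial_rp_{v-r}+\mathrm{div}(\frac12S_{v-r}\,p_{v-r})=0$. By Liouville's formula,
$p_{v-r}(x_r)\det(\partial x_r/\partial x_0)$ is then constant in $r$, which means that
$x_r\sim p_{v-r}$. Setting $\Phi(X)\defn x_h$, we get
$\Phi(X)+\sigma_tZ'\sim p_{v-h+\sigma_t^2}=p_{v-\beta}$.

Now differentiate the ODE twice. With all derivatives of $S_u$ evaluated at $u=v-r$ and at the
point $x_r$,
\begin{align*}
2x_r''&=-\partial_uS_u+(\nabla S_u)x_r',\\
2x_r'''&=\partial_u^2S_u-2(\partial_u\nabla S_u)x_r'+\nabla^2S_u[x_r',x_r']+(\nabla S_u)x_r''.
\end{align*}
Since $x_r\sim p_u$ and $u\ge v/2$, Lemma~\ref{lem:moments} and H\"older's inequality give in
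turn $\|x_r'\|_8\lesssim\Lambda$, $\|x_r''\|_4\lesssim\Lambda^3$ and
$\|x_r'''\|_2\lesssim\Lambda^5$. Taylor's formula with integral remainder yields
\[
\Big\|x_h-X-\frac h2S-\frac{h^2}4\Big(\frac12JS-H\Big)\Big\|_2\lesssim\beta^3\Lambda^5 .
\]
To finish, substitute $h/2=\beta-2\beta^2+O(\beta^3)$ and $h^2/4=\beta^2+O(\beta^3)$, and use
$\Lambda\ge1$.\qed

\subsection{Proof of Lemma~\ref{lem:measure}}
\label{app:measure}

\paragraph*{The score step.}
Let $\Gamma(x)\defn x+aS_v(x)$. By \eqref{eq:tweedie} and $a\le\kappa v$, its Jacobian is
symmetric and satisfies $\nabla\Gamma\succeq(1-\kappa)I_d$. So $\Gamma$ is injective and
$\det\nabla\Gamma\ge(1-\kappa)^d\ge3/4$. The same Hessian bound gives
\[
\log p_v(\Gamma(x))\ge\log p_v(x)+a|S_v(x)|^2-\frac{a^2}{2v}|S_v(x)|^2\ge\log p_v(x).
\]
The density of $\Gamma(X)$ at the point $\Gamma(x)$ is therefore
\[
\frac{p_v(x)}{\det\nabla\Gamma(x)}\le\frac43\,p_v(\Gamma(x)).
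\]
In other words, $X+aS$ has density at most $\frac43p_v$. Adding the independent vector $bZ$
shows that $X+aS+bZ$ has density at most $\frac43p_{v+b^2}$.

\paragraph*{The change of noise level.}
For probability measures $P\ll Q$ and $f\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\int f\diff P\le\int f\diff Q+\Big(\chi^2(P\,\|\,Q)\int f^2\diff Q\Big)^{1/2}.
\end{equation}
Let $\lambda\defn(b^2+c)/(v-c)$. By \eqref{eq:scales} we have $\lambda\le2\kappa$, so
$\lambda^2d\le1/4$. Data processing and a Gaussian integral give
\[
\chi^2(p_{v+b^2}\,\|\,p_{v-c})
\le\chi^2\big(\cN(0,(v+b^2)I_d)\,\|\,\cN(0,(v-c)I_d)\big)
=(1-\lambda^2)^{-d/2}-1\lesssim\kappa^2d\le(\kappa d)^2 .
\]
Applying \eqref{eq:cs} with $P=p_{v+b^2}$ and $Q=p_{v-c}$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:query}}
\label{app:query}

The left side of the claim is at most $R$, so we may assume $\kappa d\le1/4$. Write
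\[
\rho(w)\defn g(X+w)-(S-cH+Jw),\qquad \xi\defn aS+bZ,\qquad
\veps_g\defn\|g-S_{v-c}\|_{L^2(p_{v-c})}.
\]
We bound $\|\rho(y)\|_\cp$ by replacing $y$ with $\xi$, replacing $g$ with $S_{v-c}$, and then
expanding.

\paragraph*{Replacing the query point.}
For measurable $f:\bR^d\to[0,R^2]$ and $\delta\in\bR^d$, we have
\[
\bE f(Z+\delta)\le2\,\bE f(Z)+R^2|\delta|^2 .
\]
This is trivial if $|\delta|\ge1$. Otherwise it follows from \eqref{eq:cs} and the AM--GM
inequality, because $f^2\le R^2f$ and
$\chi^2(\cN(\delta,I_d)\,\|\,\cN(0,I_d))=e^{|\delta|^2}-1\le2|\delta|^2$.

Apply this conditionally on $X$, with $f(z)=(|\rho(aS+bz)|\wedge R)^2$ and $\delta=(a/b)\eta$.
Since $y=aS+b(Z+\delta)$ and $|\delta|\le|\eta|$, averaging over $X$ gives
\begin{equation}\label{eq:remove-error}
\|\rho(y)\|_\cp^2\le2\|\rho(\xi)\|_\cp^2+R^2\veps_t^2 .
\end{equation}

\paragraph*{Replacing the estimated score.}
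Under $p_{v-c}$, the function $f=(|g-S_{v-c}|\wedge R)^2$ has $L^1$ norm at most $\veps_g^2$
and $L^2$ norm at most $R\veps_g$. Lemma~\ref{lem:measure} thus gives
\begin{equation}\label{eq:replace-score}
\|(g-S_{v-c})(X+\xi)\|_\cp^2\lesssim\veps_g^2+\kappa dR\,\veps_g\le(\veps_g+R\kappa d)^2 .
\end{equation}

\paragraph*{Expanding the true score.}
Let $G(\theta)\defn S_{v-\theta c}(X+\theta\xi)$ for $\theta\in[0,1]$. Then
$G(0)+G'(0)=S-cH+J\xi$, and
\[
G''(\theta)=c^2\,\partial_u^2S_u-2c\,(\partial_u\nabla S_u)\xi+\nabla^2S_u[\xi,\xi],
\]
with the derivatives evaluated at $u=v-\theta c\ge3v/4$ and at the point $X+\theta\xi$. Apply
Lemma~\ref{lem:measure} with parameters $(\theta a,\theta b,\theta c)$ to
$f=|\partial_u^i\nabla^jS_u|^4$, where $i+j=2$. Together with Lemma~\ref{lem:moments}, it gives
\[
\|\partial_u^i\nabla^jS_u(X+\theta\xi)\|_4
\lesssim\|\partial_u^i\nabla^jS_u\|_{L^8(p_u)}\lesssim\Lambda^{2i+j+1}.
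\]
Also $c\le\beta$ and $\|\xi\|_8\le\beta(\|S\|_8+\|Z\|_8)\lesssim\beta\Lambda$. H\"older's
inequality now shows that $\|G''(\theta)\|_2\lesssim\beta^2\Lambda^5$. By Taylor's formula and
\eqref{eq:scales},
\begin{equation}\label{eq:taylor}
\|S_{v-c}(X+\xi)-(S-cH+J\xi)\|_2\lesssim\beta^2\Lambda^5\le R\kappa d .
\end{equation}
The bounds \eqref{eq:replace-score} and \eqref{eq:taylor} give
$\|\rho(\xi)\|_\cp\lesssim\veps_g+R\kappa d$, and \eqref{eq:remove-error} completes the
proof.\qed

\section{Proof of Theorem~\ref{thm:main} for bounded $T$}
\label{app:small}

Suppose that $\kappa>1/4$. Then $T$ lies in a finite set determined by $C_1$. The numbers
$\alpha_t$, $\ol\alpha_t$ and $\sigma_t$ depend on neither $d$ nor the data, so we treat them
and $T$ as constants. Accordingly, $\lesssim$ here allows dependence on $C_0$, $C_1$ and
$C_\clip$.

Given $(U,X)$, the vector $\sqrt\alpha\,X_{t-1}$ is Gaussian with mean $X-\frac\beta v(X-U)$
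and covariance $\frac{\beta(v-\beta)}vI_d$. By the chain rule and the joint convexity of KL
divergence, \eqref{eq:recursion} holds with $\Delta_t$ replaced by
\begin{align*}
&\bE\,\KL\Big(\cN\big(X-\tfrac\beta v(X-U),\tfrac{\beta(v-\beta)}vI_d\big)\,\Big\|\,
\cN\big(X+\beta s_t(X)+\beta\,\clip_t\{D\},\sigma_t^2I_d\big)\Big)\\
&\qquad\lesssim d+\|X-U\|_2^2+\|S\|_2^2+\veps_t^2+R^2\lesssim d^3+\veps_t^2 .
\end{align*}
Summing over $t$ and adding \eqref{eq:init} gives
$\KL(p_{X_1}\,\|\,p_{Y_1})\lesssim d^3+\veps_\score^2$. Since $T$ is bounded, this implies
\eqref{eq:main}.\qed

\end{document}
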